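# Probit Loss Can Converge More Slowly than Ramp Loss: Worst-Case Rates under a Margin Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

McAllester and Keshet gave generalization bounds suggesting that latent structural probit loss converges faster than ramp loss, and asked for matching lower bounds. We show that under a loss-scaled margin condition the worst-case ordering is the reverse. Suppose that there are at most $K$ possible predictions, that the best linear predictor has task loss at most $\eta$, and that some weight vector of norm at most $B$ has ramp loss equal to this optimal task loss. Let $\kappa=B^2\ln K/n$ be sufficiently small, with $B\ge2$ and $K\ge64$. In the worst case over distributions, features and task losses, the stochastic predictor produced by optimally regularized probit training has excess loss $\Theta(\kappa^{1/3}+(\eta\kappa)^{1/4})$. Ramp training achieves the optimal order $\kappa^{1/2}$ up to a logarithm. For $\eta\ge\kappa^{1/3}$ the lower bound extends to penalized minimization of task loss over any family of stochastic predictors, with any penalty that does not depend on the training labels. We also give a single binary problem, with infinitely many cost values, on which probit training is polynomially slower at all large sample sizes, whether or not noise is added at test time.

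## 1 Introduction

Systems for speech recognition, translation and object detection are judged by graded measures of error. A transcript with one wrong word is only slightly worse than a correct one, while a garbled transcript is much worse. A training method for such a *task loss* has to handle small and large losses in the same data. This paper shows that the mixture can change the exponent of the convergence rate.

Task loss is unchanged when the weight vector of a linear predictor is rescaled, so norm-regularized training uses a *surrogate loss*. Probit loss [9] is the expected task loss after Gaussian noise is added to the weights. Ramp loss [8] is the amount by which the best score rises when the task loss is added to the scores. McAllester and Keshet [11] studied the consistency of both in the presence of latent structure. Their bound for probit loss has a complexity term of order $\|w\|^2/n$, and their bound for ramp loss has one of order $(\|w\|^2/n)^{1/3}$. They took this as evidence in favor of probit loss, cautioned that upper bounds cannot decide the matter, and posed matching lower bounds as an open problem.

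We settle the comparison for problems in which an optimal predictor of bounded norm has margins at least as large as the corresponding loss differences. The cube root turns out to be a property of probit training. It is the exact worst-case rate when the optimal loss is zero, and it becomes a fourth root when the optimal loss is a positive constant. Our upper and lower bounds for probit training agree up to absolute constants in the sample size, the norm, the number of predictions and the optimal loss. The lower bounds hold even if the regularization weight is chosen after seeing the test loss. Ramp training has a square root rate, up to a logarithm, throughout.

The reason is that probit loss asks for the same margin whatever is at stake. Removing a small loss requires a margin that exceeds the noise, and this is affordable only under weak regularization. Weak regularization then allows the examples with large losses to be memorized. Ramp loss asks only for a small margin where the loss is small. Small loss differences are essential to the separation. If distinct losses differ by at least a fixed constant, probit training also has a square root rate up to a logarithm.

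Square root upper bounds for structured margin losses are known [6], including bounds logarithmic in the number of labels [12]. We do not claim that rate as new. We include a short proof for latent ramp loss using the Gaussian chaining of Appert and Catoni [1]. Gaussian perturbation bounds for latent models were developed further in [4]. Minimax lower bounds for structured prediction appear in [3], but these apply to all learners and so cannot separate two surrogates.

Several negative results on regularization are also related. Lecué [10] showed that penalized empirical risk minimization is suboptimal for aggregating classifiers under sufficiently convex losses, where exponential weights are optimal. Proper learning can fail in multiclass problems [7], which motivates the more general regularizers of [2]. Zhu, Ohannessian and Srebro [15] characterize under- and over-regularization of a PAC-Bayesian rule for binary classification. There an intermediate weight gives a nearly square root rate against competitors of bounded divergence from the prior. In our examples no weight is good, and one of our lower bounds covers exponential weights as well. We know of no earlier lower bound showing probit training to be polynomially slower than ramp training.

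## 2 Formal Setting and Review

A *problem* consists of a distribution on pairs $(x,y)\in\mathcal X\times\mathcal Y$, a finite set $\mathcal S$ of predictions, a loss $L(y,s)\in[0,1]$, and features $\phi(x,s)\in\ell_2$ of norm at most one. In the *latent structural form* of [11], $\mathcal Y$ is finite, $\mathcal S=\mathcal Y\times\mathcal Z$, and the loss ignores the latent component. The prediction $\hat s_w(x)$ maximizes the score $w^\top\phi(x,s)$. As in [11], ties are resolved toward larger loss. With $\epsilon$ a sequence of independent standard Gaussians, the two surrogates are

$$
\begin{aligned}
L_{\rm probit}(w,x,y)&=\mathbb E_\epsilon\,L(y,\hat s_{w+\epsilon}(x)),\\
L_{\rm ramp}(w,x,y)&=\max_s\big(w^\top\phi(x,s)+L(y,s)\big)-\max_s w^\top\phi(x,s).
\end{aligned}
$$

We have $L(y,\hat s_w(x))\le L_{\rm ramp}(w,x,y)\le1$. Dropping the arguments $x,y$ denotes a population mean, and $\hat L^n$ denotes a mean over $n$ independent examples. For $\tau\ge0$ let

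$$L_\tau(w)=\mathbb E_{x,y,\epsilon}\,L(y,\hat s_{w+\tau\epsilon}(x)).$$

Thus $L_0$ is the loss of the deterministic predictor, and $L_\tau(w)=L_{\rm probit}(w/\tau)$ for $\tau>0$. *Excess loss* is measured from $L^*=\inf_wL_0(w)$. The two learning rules are

$$\hat w_\lambda\in\operatorname*{argmin}_w\ \hat L^n_{\rm probit}(w)+\frac{\lambda}{2n}\|w\|^2,\qquad
\tilde w_\gamma\in\operatorname*{argmin}_w\ \hat L^n_{\rm ramp}(w)+\frac{\gamma}{2n}\|w\|^2, \tag{1}$$

with $\lambda,\gamma>0$. Minimizers exist because the training losses are bounded continuous functions of finitely many inner products. Our statements apply to every choice of minimizer.

Let $\mathcal P(B,K,\eta)$ be the class of problems with $|\mathcal S|\le K$ and $L^*\le\eta$ for which some $w^*$ satisfies

$$\|w^*\|\le B,\qquad L_{\rm ramp}(w^*)=L^*. \tag{2}$$

Equivalently, $w^*$ has norm at most $B$, is optimal for task loss, and almost surely satisfies

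$$w^{*\top}\big(\phi(x,\hat s_{w^*}(x))-\phi(x,s)\big)\ \ge\ L(y,s)-L(y,\hat s_{w^*}(x))\quad\text{for all }s. \tag{3}$$

This is the margin constraint of [14], extended to allow latent structure and label noise. A loss has *gap* $\Delta$ if, for each $y$, distinct values of $L(y,\cdot)$ differ by at least $\Delta$. Throughout, $B\ge2$, $K\ge2$, $\eta\in[0,1]$ and

$$\kappa=\frac{B^2\ln K}{n}.$$

We write $c$ for positive absolute constants and $\Phi$ for the standard Gaussian distribution function.

We use the following PAC-Bayesian bound [5, 9], which is Corollary 1 of [11]. For fixed $\lambda>1/2$, with probability at least $1-\delta$, every $w\in\ell_2$ satisfies

$$\Big(1-\frac1{2\lambda}\Big)L_{\rm probit}(w)\le\hat L^n_{\rm probit}(w)+\frac\lambda n\Big(\frac{\|w\|^2}2+\ln\frac1\delta\Big). \tag{4}$$

All our examples have the following form. Labels are numbers in $[-1,1]$. Each input has a list of *candidates*, each with a sign and a feature vector, and both signs occur in the list. A candidate of sign $b$ has loss $(|y|-yb)/2$, so the wrong sign costs $|y|$. Condition (2) holds if $\|w^*\|\le B$ and, almost surely, the top candidate of $w^*$ has the sign of $\mathbb E[y|x]$ and beats every candidate of the other sign by a positive amount that is at least $|y|$. In that case $L^*$ is the Bayes loss.

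When $\mathcal Y$ is finite and contains both signs, such an example can be put in latent structural form. If the lists have at most $M$ entries, take $|\mathcal Z|=M$ and let $\phi(x,(\hat y,\cdot))$ run through the candidates with the sign of $\hat y$, with repetitions, counting zero as positive. This changes none of the losses and gives $|\mathcal S|=|\mathcal Y|M$.

## 3 Upper Bounds for Probit and Ramp Loss

We begin with the guarantees against which the lower bounds will be measured.

**Theorem 1.** *Let $\kappa\le1$. In each statement below there is a regularization weight, depending only on $n,B,K,\eta$ and on $\Delta$ where it appears, for which the bound holds on every problem in $\mathcal P(B,K,\eta)$.*

*(a) $\mathbb E\,L_{\rm probit}(\hat w_\lambda)-L^*\le7\max\{\kappa^{1/3},(\eta\kappa)^{1/4}\}$.*

*(b) If the loss has gap $\Delta\in(0,1]$ and $\kappa'=B^2\ln(Kn)/(\Delta^2n)$, then $\mathbb E\,L_{\rm probit}(\hat w_\lambda)-L^*\le13\max\{\kappa',\sqrt{\eta\kappa'}\}$.*

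*(c) $\mathbb E\,L_\tau(\tilde w_\gamma)-L^*\le\big(6+2\log_2(1/\kappa)\big)\sqrt\kappa$ for $0\le\tau\le B/\sqrt{2n}$.*

The proof uses a slight sharpening of Lemma 1 of [11]. Put $\rho=\sqrt{2\ln K}$, and for a function $g$ of the weights write $g_\sigma(w)=\mathbb E_\epsilon\,g(w+\sigma\epsilon)$.

**Lemma 1.** *For $f=L_{\rm ramp}(\cdot,x,y)$ we have $|f_\sigma-f|\le\sigma\rho$. Consequently $L_\sigma(w)\le L_{\rm ramp}(w)+\sigma\rho$.*

*Proof.* Smoothing raises each of the two maxima in $f$ by at least zero, by Jensen's inequality. It raises each by at most $\sigma\,\mathbb E\max_s\epsilon^\top\phi(x,s)\le\sigma\rho$. The second claim follows because ramp loss bounds task loss at the perturbed weights. $\square$

For (a) and (b), apply (4) at $\hat w_\lambda$. Integrating the tail replaces $\ln(1/\delta)$ by $1$ in expectation. For $\lambda\ge1$ and any fixed $v$, the definition of $\hat w_\lambda$ then gives

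$$\mathbb E\,L_{\rm probit}(\hat w_\lambda)\le\Big(1+\frac1\lambda\Big)\Big(L_{\rm probit}(v)+\frac\lambda n\Big(\frac{\|v\|^2}2+1\Big)\Big). \tag{5}$$

For (a), let $r$ be the maximum in the statement, and take $v=\rho w^*/r$ and $\lambda=\max\{1,\eta/r\}$. Lemma 1 gives $L_{\rm probit}(v)\le L^*+r$. The complexity term in (5) is at most $2\lambda\kappa/r^2\le2r$. So (5) is at most $L^*+\eta/\lambda+6r\le L^*+7r$.

For (b), condition (3) shows that each prediction of larger loss than $\hat s_{w^*}(x)$ trails it in score by at least $\Delta$. A union bound gives $L_\sigma(w^*)\le L^*+Ke^{-\Delta^2/(8\sigma^2)}$. Take $v=w^*/\sigma$ with $\sigma^2=\Delta^2/(8\ln(Kn))$. Since $1/n\le\kappa'$, the right side of (5) is at most $L^*+\eta/\lambda+12\lambda\kappa'$. Now set $\lambda=\max\{1,\sqrt{\eta/\kappa'}\}$.

For (c) we chain over noise levels, following [1]. Let $J=\lceil\log_2(1/\kappa)\rceil$ and $\sigma_j=2^{-j/2}/\rho$. Put $g^0=f$ and $g^j=f-f_{\sigma_j}$ for $j\ge1$. Because $\sigma_{j-1}^2=2\sigma_j^2$, we have $(g^j)_{\sigma_j}=f_{\sigma_j}-f_{\sigma_{j-1}}$ for $j\ge1$. Together with Lemma 1 this gives

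$$f_{\sigma_J}=\sum_{j=0}^J(g^j)_{\sigma_j},\qquad|g^j|\le\sigma_j\rho,\qquad|f-f_{\sigma_J}|\le\sqrt\kappa. \tag{6}$$

Write $\mathcal Dg$ for the population mean of $g$ minus its sample mean. The KL divergence between the laws of $w+\sigma\epsilon$ and $\sigma\epsilon$ is $\|w\|^2/(2\sigma^2)$. For $\beta>0$, the Donsker–Varadhan inequality therefore gives, for all $w$,

$$\beta\,\mathcal Dg_\sigma(w)\le\frac{\|w\|^2}{2\sigma^2}+\ln\mathbb E_\epsilon\,e^{\beta\mathcal Dg(\sigma\epsilon)}.$$

If $|g|\le\sigma\rho$, Jensen's inequality and Hoeffding's lemma bound the expectation of the last term by $\beta^2\sigma^2\rho^2/(2n)$. Taking $\alpha=\sqrt\kappa/B^2$ and $\beta=1/(2\alpha\sigma^2)$, we obtain

$$\mathbb E\sup_w\big(\mathcal Dg_\sigma(w)-\alpha\|w\|^2\big)\le\frac{\ln K}{2\alpha n}=\frac{\sqrt\kappa}2.$$

Sum this over the terms of (6), set $\gamma=2n(J+1)\alpha$, and compare the training objective at $\tilde w_\gamma$ with its value at $w^*$. The result is

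$$\mathbb E\,L_{\rm ramp}(\tilde w_\gamma)\le L^*+(J+1)\alpha B^2+(J+1)\frac{\sqrt\kappa}2+2\sqrt\kappa\le L^*+\Big(5+\frac32\log_2\frac1\kappa\Big)\sqrt\kappa.$$

Passing to $L_\tau$ with Lemma 1 adds at most $\tau\rho\le\sqrt\kappa$. This proves Theorem 1.

## 4 Slow Convergence of Probit Loss on a Single Distribution

Our first lower bound concerns binary linear classification with example-dependent costs. It has no latent structure, and the problem does not change with $n$. The label set is countably infinite.

**Theorem 2.** *There is a problem in $\mathcal P(2,2,1)$ for which, with probability one over the infinite sample, all sufficiently large $n$ satisfy*

$$\inf_{\lambda>0}\ \inf_{\tau\ge0}\ L_\tau(\hat w_\lambda)-L^*\ \ge\ \frac{c}{n^{1/4}\ln^3n}.$$

On this problem Theorem 1 gives ramp training an expected excess loss of $O(n^{-1/2}\ln n)$. It also shows that the exponent $1/4$ is exact.

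To construct the problem, take $\mathcal S=\{\pm1\}$, unit vectors as inputs, and $\phi(x,s)=sx$. For each level $t\ge1$ create $4^t$ indices $j$, and let $\omega_t=1/(2t(t+1))$. Each index has its own plane, containing unit vectors $p_j,q_j$ with $p_j^\top q_j=-1/2$, and its own unit vector $e_j$. There is also one shared unit vector $e_0$. The planes and the vectors $e_0,e_j$ are mutually orthogonal. An index of level $t$ contributes three inputs.

| Input | Probability | Label |
|---|---|---|
| $p_j$ | $0.9\,\omega_t4^{-t}$ | $2^{-t}/t$ |
| $q_j$ | $0.1\,\omega_t4^{-t}$ | $2^{-t}/t$ |
| $x_j=(e_0+e_j)/\sqrt2$ | $\omega_t4^{-t}$ | $\pm1$, with mean $2^{-t}$ |

The probabilities sum to one, and the Bayes prediction is always $+1$. The vector

$$w^*=e_0+\sum_t\ \sum_{j\text{ of level }t}\frac{2^{-t}}t\,(p_j+q_j)$$

has squared norm $1+\sum_tt^{-2}<4$ and score difference $2w^{*\top}x\ge|y|$ everywhere. So (2) holds. For every $w$ and every $\tau\ge0$,

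$$L_\tau(w)-L^*\ge\frac12\sum_{x:\,w^\top x<0}P(x)\,\mathbb E[y|x]. \tag{7}$$

Given $n$, let $t\ge1$ be least with $16^t\ge n$, and put $\nu=n\omega_t4^{-t}$. Then $4^t\asymp\sqrt n$, $\nu\asymp\sqrt n/\ln^2n$ and $\nu\le4^t/4$. Let $Y_j$ be the sum of the labels observed at $x_j$. We need two properties of the sample.

1. Every input of level $t$ occurs within 10% of its expected number of times.
2. At least $4^t/1000$ indices of level $t$ have $Y_j\le-\sqrt\nu/2$.

By a Chernoff bound the first fails with probability at most $6\cdot4^te^{-c\nu}$. Condition on inputs for which it holds. The $Y_j$ of level $t$ are then independent sums of $n_j\in[0.9\nu,1.1\nu]$ signs, with mean $2^{-t}n_j\le\sqrt{n_j}$ and variance at least $3n_j/4$. For large $n$ the Berry–Esseen theorem gives $P(Y_j\le-\sqrt{n_j})\ge\Phi(-3)>1/1000$. By Hoeffding's inequality the second property fails with probability at most $e^{-c4^t}$. These probabilities are summable over $n$, so almost surely both properties hold for all large $n$.

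Fix such an $n$ and let $\Lambda=n^{1/4}/\ln^{5/2}n$. Up to an additive constant, $n$ times the probit objective is

$$\sum_{(x,y)\text{ in the sample}}y\,\Phi(-w^\top x)+\frac\lambda2\|w\|^2.$$

*First suppose $\lambda\ge\Lambda$.* Consider an index $j$ of level $t$. Let $n_p,n_q$ be the counts of $p_j,q_j$, and let $v$ be the component of $\hat w_\lambda$ in their plane. Stationarity gives

$$\lambda v=\frac{2^{-t}}t\Big(n_p\Phi'(v^\top p_j)\,p_j+n_q\Phi'(v^\top q_j)\,q_j\Big).$$

Hence $\|v\|\le2\nu2^{-t}/(t\Lambda)=O(\ln^{-1/2}n)$, which is at most one for large $n$. It follows that $\Phi'(v^\top q_j)\le2\Phi'(v^\top p_j)$. Since $n_p>4n_q$, taking the inner product of the display with $q_j$ gives $v^\top q_j<0$. This holds for every index of level $t$. By (7) the excess loss is at least $\omega_t2^{-t}/(20t)\asymp n^{-1/4}\ln^{-3}n$.

*Now suppose $\lambda<\Lambda$.* Write $u=\hat w_\lambda^\top e_0$, and $b_j=\hat w_\lambda^\top e_j$ for indices of all levels. Stationarity gives

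$$\lambda b_j=\frac{Y_j}{\sqrt2}\,\Phi'\Big(\frac{u+b_j}{\sqrt2}\Big),\qquad u=\sum_jb_j.$$

In particular $b_j$ has the sign of $Y_j$. If $u\ge1$, then $1\le\sum_{j:Y_j>0}b_j\le ne^{-u^2/4}/\lambda$. For large $n$ we have $1\le\Lambda\le n/e$, so whenever $u\ge0$ we get $u^2\le4\ln(n/\lambda)$.

Take an index as in property 2 and suppose that $u+b_j\ge0$. Then $u>0$, because $b_j<0$. Replacing $b_j$ by $-u-\sqrt2$ lowers the loss term by at least $|Y_j|(\Phi(1)-\frac12)\ge\sqrt\nu/6$. It raises the penalty by at most

$$\lambda(u^2+2)\le6\lambda\ln(n/\lambda)\le6\Lambda\ln n=o(\sqrt\nu),$$

where we used that $\lambda\ln(n/\lambda)$ increases on $(0,n/e]$. This contradicts optimality. So $\hat w_\lambda^\top x_j<0$ for all these indices, and (7) gives excess loss at least $\omega_t2^{-t}/2000$. This proves Theorem 2.

## 5 A Lower Bound for Probit Loss without Label Noise

We next obtain the cube root, with the right dependence on $B$ and $K$. Here the construction uses latent structure.

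**Theorem 3.** *Let $K\ge64$ and $1000\kappa\le\Delta\le1/1000$. There is a problem in $\mathcal P(B,K,0)$, in latent structural form with three labels and gap $\Delta$, for which with probability at least $4/5$*

$$\inf_{\lambda>0}\ \inf_{\tau\ge0}\ L_\tau(\hat w_\lambda)\ \ge\ c\min\Big\{\Delta,\frac\kappa{\Delta^2}\Big\}.$$

There will be *cheap* inputs with label $\Delta$ and *costly* inputs with label $1$. One weight acts as a switch. Its sign decides which kind of input is solved automatically, leaving the other kind to the remaining weights. The vector $w^*$ spends the switch on the costly inputs. We show that probit training spends it on the cheap ones.

Let $\mathcal Y=\{-1,\Delta,1\}$ and set

$$N=\Big\lfloor\frac K{12}\Big\rfloor-1,\quad m=\Big\lfloor\min\Big\{\frac{B^2}{4000\Delta^2},\frac{\Delta n}{640\ln N}\Big\}\Big\rfloor,\quad d=1000m,\quad p=\frac{m\ln N}{2n}.$$

The hypotheses imply $N\ge4$, $\ln N\ge\frac14\ln K$, $m\ge1$, $d\le n/640$ and $p\le1/2$. They also imply $p\ge c\min\{\Delta,\kappa/\Delta^2\}$.

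The vectors $e_0,a_{g,z},b_{h,z},b'_j$ below are orthonormal. We first list *base* candidates.

- The cheap inputs are $g\in\{1,\dots,d\}$. They are equally likely and have total probability $1-p$. Input $g$ has $N$ base candidates with features $a_{g,1},\dots,a_{g,N}$. The first has sign $+1$ and the others have sign $-1$.
- The costly inputs are triples $(h,j,\chi)$ with $1\le h\le m$, $1\le j\le10n^2$ and $\chi=(\chi_0,\dots,\chi_N)\in\{\pm1\}^{N+1}$. They are equally likely and have total probability $p$. For each sign $s$ there are $N+1$ base candidates of that sign, with features $s\chi_0b'_j$ and $s\chi_zb_{h,z}$ for $1\le z\le N$.

Each base candidate, with feature $v$ say, also has a *twin* of sign $+1$. The twin's feature is $v-e_0$ on cheap inputs and $v+e_0$ on costly inputs. Finally all features are divided by $\sqrt2$. There are at most $4(N+1)$ candidates per input, so $|\mathcal S|\le K$. The vector $w^*=\sqrt2\,(e_0+\Delta\sum_ga_{g,1})$ has zero ramp loss and squared norm $2+2d\Delta^2\le B^2$.

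Write $w=(u,\alpha,\beta)$. Here $u$ is the $e_0$ coordinate, $\alpha=(\alpha_1,\dots,\alpha_d)$ collects the $a$ coordinates in blocks of length $N$, and $\beta$ collects the rest.

Suppose that $u<0$. For any $\tau\ge0$ the perturbed switch is negative with probability at least $1/2$, and then a base candidate wins on every costly input. Replacing $\chi$ by $-\chi$ preserves the set of base features and exchanges their signs. So at least half of the costly inputs are then misclassified, and

$$u<0\quad\Longrightarrow\quad L_\tau(w)\ge p/4\ \text{ for all }\tau\ge0. \tag{8}$$

It remains to show that every minimizer has $u<0$. The perturbed switch is independent of the other perturbed weights, which gives

$$n\hat L^n_{\rm probit}(w)=\Phi(u)A(\alpha)+\Phi(-u)H(\beta). \tag{9}$$

Here $A$ and $H$ are the total probit losses on the cheap and costly training examples when only base candidates compete. Let $n_1$ be the number of costly examples, so that $H\le n_1$. Also $A\le\Delta n$.

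**Lemma 2.** *With probability at least $4/5$ all of the following hold.*

*(i) $n_1\le\Delta n/64$.*

*(ii) At least $3d/4$ cheap inputs occur at least $n/(4d)$ times each.*

*(iii) Some $\beta^\circ$ with $\|\beta^\circ\|^2\le21m$ satisfies $H(t\beta^\circ)\le n_1Ne^{-t^2/4}$ for all $t\ge0$.*

*Proof.* We exclude four events, each of probability at most $1/20$. Since $\mathbb En_1=pn\le\Delta n/1280$, Markov's inequality gives (i). By Chebyshev's inequality a given cheap input occurs fewer than $n/(4d)$ times with probability at most $8d/n$. So (ii) fails with probability at most $32d/n\le1/20$. The third excluded event is that two costly examples share an index $j$.

Group the costly examples by $h$. Call a group *lucky* if some $z\ge1$ has $\chi_z=+1$ on all its examples. A group with $k$ examples is unlucky with probability $(1-2^{-k})^N\le2^k/N$. Since $k$ is binomial with parameters $n$ and $p/m$,

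$$\frac{\mathbb E[k2^k]}N=\frac{2np}{mN}\Big(1+\frac pm\Big)^{n-1}\le\frac{\ln N}{\sqrt N}\le1.$$

Outside a fourth event, therefore, at most $20m$ examples lie in unlucky groups.

Let $\beta^\circ$ be the sum of one witnessing $b_{h,z}$ for each lucky group and of $\chi_0b'_j$ for each example in an unlucky group. Then $\|\beta^\circ\|^2\le21m$. Ignore the common factor $1/\sqrt2$ in the scores. On every costly example $t\beta^\circ$ gives one positive base candidate the score $t$, gives its negative counterpart the score $-t$, and gives all other base candidates the score zero. Each of the $N+1$ negative candidates overtakes the positive one with probability at most $\Phi(-t/\sqrt2)\le\frac12e^{-t^2/4}$. This gives (iii). $\square$

For $v\in\mathbb R^N$ let ${\rm err}(v)$ be the probability that the first coordinate of $v+\epsilon$ is not the largest. Then $A(\alpha)=\Delta\sum_gn_g\,{\rm err}(\alpha_g)$, where $n_g$ is the count of input $g$. If $P$ and $Q$ are Gaussian laws with identity covariance whose means differ by $v$, Cauchy–Schwarz gives $P(E)^2\le e^{\|v\|^2}Q(E)$ for every event $E$. Applying this in both directions, with ${\rm err}(0)=1-1/N\ge3/4$, yields

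$$(1-{\rm err}(v))^2\le e^{\|v\|^2}/N,\qquad{\rm err}(v)\ge\tfrac12e^{-\|v\|^2}. \tag{10}$$

Assume the conclusions of Lemma 2, and suppose that for some $\lambda$ a minimizer $w=(u,\alpha,\beta)$ has $u\ge0$. By (9), stationarity in $u$ reads $\Phi'(u)(A(\alpha)-H(\beta))+\lambda u=0$. Therefore

$$A(\alpha)\le H(\beta)\le\Delta n/64.$$

Let $R^2=2\|\alpha\|^2/d$. At least $d/2$ blocks have $\|\alpha_g\|\le R$, and at least $d/4$ of these have $n_g\ge n/(4d)$. Let $v$ be the block of least error among the latter. Then $A(\alpha)\ge\Delta n\,{\rm err}(v)/16$, so ${\rm err}(v)\le1/4$. Now (9) and (10) give

$$e^{R^2}\ge\frac{9N}{16}\ge\sqrt N\ge2,\qquad n\hat L^n_{\rm probit}(w)\ge\frac{A(\alpha)}2\ge\frac{\Delta n}{64}e^{-R^2}. \tag{11}$$

Compare $w$ with $w'=(-4R,\,0,\,4R\beta^\circ)$. Its squared norm is at most

$$16R^2\cdot22m=704m\|\alpha\|^2/d\le\|w\|^2.$$

By (9), Lemma 2 and the first part of (11),

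$$n\hat L^n_{\rm probit}(w')\le\Delta n\Big(\frac12e^{-8R^2}+\frac N{64}e^{-4R^2}\Big)\le\Delta n\,e^{-R^2}\Big(\frac1{256}+\frac1{128}\Big)<\frac{\Delta n}{64}e^{-R^2}.$$

Thus $w'$ has smaller training loss and no larger norm, a contradiction. Every minimizer has $u<0$, and (8) proves Theorem 3.

## 6 A Lower Bound for Arbitrary Regularizers with Label Noise

With label noise, neither the Gaussian perturbation nor the Euclidean norm matters for the lower bound. Let $\Theta$ be any family of stochastic predictors, each assigning a distribution on $\mathcal S$ to every input. Write $L(\theta)$ and $\hat L^n(\theta)$ for the population and training task loss, averaged over the predictor's randomness. A *penalty* is any function $\Omega:\Theta\to\mathbb R$. It may depend on the features, the loss function and the unlabeled training inputs, but not on the training labels.

**Theorem 4.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $K\ge64$, $0<\Delta\le c_0$ and $\kappa\le c_0\min\{\eta,\Delta^2\}$, and put*

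$$r=\min\Big\{\Delta,\ \eta,\ \frac{\sqrt{\eta\kappa}}\Delta\Big\}.$$

*There are a finite input space, a feature map and a loss, in latent structural form with five labels and gap $\Delta$, such that for every $\Theta$ and $\Omega$ some distribution gives a problem in $\mathcal P(B,K,\eta)$ on which the following holds with probability at least $1/3$. For every $\theta\in\Theta$ with $L(\theta)\le L^*+cr$ there is a $\theta'\in\Theta$ with*

$$\Omega(\theta')\le\Omega(\theta),\qquad\hat L^n(\theta')\le\hat L^n(\theta)-r/200.$$

On this event every minimizer of $\hat L^n+\lambda\Omega$, for every $\lambda\ge0$, has excess loss above $cr$. This covers probit training, minimum risk training of log-linear models [13], and minimization of the PAC-Bayesian bound over all posteriors with any label-independent prior. In each case the conclusion concerns the stochastic predictor whose loss was minimized.

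The proof uses two identical halves of the input space. One carries a random pattern with small costs, and the other carries noise with large costs. If the halves are assigned suitably, a penalty level that suffices to learn the pattern also suffices to fit the noise.

Let $k=\lfloor\log_2(K/5-1)\rfloor$, so that $k\ge\frac12\ln K$, and let $D=\lfloor r^2n/(8\eta)\rfloor$. Since $n\ge1/\kappa$, the hypotheses give $r^2n/\eta\ge1/c_0$. For small $c_0$ we therefore have

$$D\ge5120,\qquad\frac{r^2n}{16\eta}\le D\le\min\Big\{\frac{\eta n}8,\ \frac{kB^2}{4\Delta^2}\Big\}. \tag{12}$$

Each of the halves $\mathcal X_1,\mathcal X_2$ has $D$ inputs, divided into $\lceil D/k\rceil$ groups of size at most $k$. An input $x$ in a group $G\subset\mathcal X_i$ has one candidate for each $z\in\{\pm1\}^G$, with sign $z_x$ and feature $e_{G,z}$. It has one further candidate with sign $+1$ and feature $e_i$. All these vectors are orthonormal. We take $\mathcal Y=\{0,\pm\Delta,\pm1\}$, so $|\mathcal S|\le5(2^k+1)\le K$.

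Let $q=10^{-4}r/\Delta$ and write $i'=3-i$. For $i\in\{1,2\}$ and $\xi\in\{\pm1\}^{\mathcal X_i}$, define a distribution $P_{i,\xi}$ with uniform inputs and the following labels.

- On $x\in\mathcal X_i$ the label is $\Delta\xi_x$ with probability $q$, and otherwise zero.
- On $x\in\mathcal X_{i'}$ the label is $\Delta$ with probability $q$, is $+1$ and $-1$ with probability $\eta/4$ each, and is otherwise zero.

The Bayes signs are $\xi$ on $\mathcal X_i$ and $+1$ on $\mathcal X_{i'}$, and the Bayes loss is $\eta/8$. The vector $w^*=e_{i'}+\Delta\sum_{G\subset\mathcal X_i}e_{G,\xi|_G}$ has the required margins. By (12) its squared norm is at most $2+B^2/4\le B^2$. So every $P_{i,\xi}$ gives a problem in $\mathcal P(B,K,\eta)$.

Let $f_\theta(x)\in[-1,1]$ be the expected sign predicted by $\theta$. Define its disagreement with a pattern by

$${\rm dis}_i(\theta,\xi)=\frac1{2D}\sum_{x\in\mathcal X_i}\big(1-\xi_xf_\theta(x)\big).$$

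Since $|\mathbb E[y|x]|=q\Delta$ at every input, under $P_{i,\xi}$ we have

$$L(\theta)-L^*=\frac{q\Delta}2\big({\rm dis}_i(\theta,\xi)+{\rm dis}_{i'}(\theta,\mathbf 1)\big). \tag{13}$$

We now choose $i$. Put $\delta=10^{-5}$ and let

$$I_i(\xi)=\{t\in\mathbb R:\ \text{some }\theta\text{ has }\Omega(\theta)\le t\text{ and }{\rm dis}_i(\theta,\xi)\le\delta\}.$$

These subsets of $\mathbb R$ are closed upward, so any two are comparable by inclusion. Draw the $n$ inputs and two uniform patterns $\xi^1,\xi^2$, all independently. For at least one $i$, the inclusion $I_i(\xi^i)\subset I_{i'}(\xi^{i'})$ has probability at least $1/2$. Fix that $i$.

Draw $\xi$ uniformly, and then draw the sample from $P_{i,\xi}$. For $x\in\mathcal X_{i'}$ let $W_x$ be the sum of the labels equal to $\pm1$ observed at $x$. Let $\zeta_x$ be the sign of $W_x$, chosen by a fair coin if $W_x=0$. Given $\xi$ and the inputs, the $W_x$ are independent and symmetric. Hence $\zeta$ is uniform and independent of $\xi$ and the inputs. With probability at least $1/2$, therefore,

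$$I_i(\xi)\subset I_{i'}(\zeta). \tag{14}$$

Next we estimate the gain from fitting the noise. Let $\nu=\mathbb EW_x^2=n\eta/(4D)$, which is at least $2$ by (12). We have $\mathbb EW_x^4\le\nu+3\nu^2\le4\nu^2$, so Hölder's inequality gives $\mathbb E|W_x|\ge\sqrt\nu/2$. Put

$$V=\sum_{x\in\mathcal X_{i'}}(|W_x|-W_x),\qquad T=D\sqrt\nu.$$

Then $\mathbb EV\ge T/2$, and (12) gives $T\ge nr/8$. Resampling one example changes $V$ by at most $4$, and changes it at all with probability at most $\eta/2$. The Efron–Stein inequality gives ${\rm Var}\,V\le4n\eta=16T^2/D$. By the inequalities of Chebyshev and Markov, each of the following fails with probability at most $1/20$:

$$V\ge T/4,\qquad\sum_xW_x^2\le20D\nu,\qquad\#\{\text{examples with }|y|=\Delta\}\le20qn. \tag{15}$$

So (14) and (15) hold together with probability at least $7/20>1/3$.

On this event suppose that $L(\theta)-L^*\le\delta q\Delta/2$, a constant multiple of $r$. Both disagreements in (13) are then at most $\delta$. In particular $\Omega(\theta)\in I_i(\xi)$. By (14) there is a $\theta'$ with $\Omega(\theta')\le\Omega(\theta)$ and ${\rm dis}_{i'}(\theta',\zeta)\le\delta$.

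Since $a^2\le2a$ on $[0,2]$, both $\sum_x(f_\theta(x)-1)^2$ and $\sum_x(f_{\theta'}(x)-\zeta_x)^2$ are at most $4\delta D$, the sums being over $\mathcal X_{i'}$. Cauchy–Schwarz and (15) give

$$\sum_{x\in\mathcal X_{i'}}W_x\big(f_{\theta'}(x)-f_\theta(x)\big)\ge V-2T\sqrt{80\delta}\ge T/8.$$

Adding the examples with $|y|=\Delta$, we get

$$2n\big(\hat L^n(\theta)-\hat L^n(\theta')\big)=\sum_{(x,y)\text{ in the sample}}y\big(f_{\theta'}(x)-f_\theta(x)\big)\ge\frac T8-40qn\Delta\ge\frac{nr}{100}.$$

This is the required conclusion. It depends only on $\xi$ and the sample, and it holds with probability above $1/3$ on average over $\xi$. It therefore holds with that probability for some fixed $\xi$, which proves Theorem 4.

## 7 A Comparison of Worst-Case Rates

Choosing the gap in the last two theorems gives our main result.

**Theorem 5.** *There are absolute constants $c,\kappa_0>0$ such that the following holds for $B\ge2$, $K\ge64$, $\eta\in[0,1]$ and $\kappa\le\kappa_0$. With $r=\max\{\kappa^{1/3},(\eta\kappa)^{1/4}\}$ and suprema taken over $\mathcal P(B,K,\eta)$,*

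$$c\,r\ \le\ \sup\ \mathbb E\Big[\inf_\lambda L_{\rm probit}(\hat w_\lambda)-L^*\Big]\ \le\ \inf_\lambda\ \sup\ \mathbb E\big[L_{\rm probit}(\hat w_\lambda)-L^*\big]\ \le\ 7r. \tag{16}$$

*For every $0\le\tau\le B/\sqrt{2n}$,*

$$\frac{\sqrt\kappa}{12}\ \le\ \inf_\gamma\ \sup\ \mathbb E\big[L_\tau(\tilde w_\gamma)-L^*\big]\ \le\ \Big(6+2\log_2\frac1\kappa\Big)\sqrt\kappa, \tag{17}$$

*and the lower bound in (17) holds for every learning algorithm. Both statements remain true when the class is restricted to latent structural problems with at most five labels.*

The upper bounds are Theorem 1. For the lower bound in (16), first suppose $\eta\le\kappa^{1/3}$. Then $r=\kappa^{1/3}$, and we apply Theorem 3 with $\Delta=r$. Otherwise $r=(\eta\kappa)^{1/4}$ and $\kappa^{1/3}\le r\le\min\{\eta,\kappa^{1/4}\}$. For small $\kappa_0$ we can apply Theorem 4 with $\Delta=r$, taking the Gaussian perturbed predictors as $\Theta$ and $\Omega(w)=\|w\|^2$. Candidates of opposite sign tie with probability zero in that construction, so the tie-breaking rule plays no part. In both constructions $L^*$ is the Bayes loss. The excess is therefore nonnegative, and the bounds in probability imply bounds in expectation.

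The lower bound in (17) is the usual argument about unseen inputs. Use one half of the construction in Section 6, with $D=2n$ equally likely inputs and labels $y=\Delta\xi_x$, where $\Delta=\sqrt\kappa/3$. The vector $\Delta\sum_Ge_{G,\xi|_G}$ has zero ramp loss and squared norm at most $\Delta^2(4n/\ln K+1)\le B^2$. At least half of the inputs are unseen. For uniform $\xi$, any learner predicts each unseen sign wrongly with probability $1/2$, so its expected loss is at least $\Delta/4$. This proves Theorem 5.

None of this conflicts with the $\|w\|^2/n$ term in (4). That term contains the norm needed to make the *probit* loss small, which can exceed the norm needed for ramp loss by a factor that grows as the target accuracy improves. The ramp bound of [11] is derived by passing through probit loss, and it acquires its cube root in that step. Theorem 5 shows that probit training really incurs this cost, while ramp training does not.

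The bounds also describe a fixed gap $\Delta\le c_0$. For fixed $\eta>0$ and sufficiently small $\kappa$, Theorems 1(b) and 4 put the worst-case excess loss of probit training at $\sqrt{\eta\kappa}/\Delta$, up to a logarithmic factor. The ramp guarantee does not involve $\Delta$. At a constant noise level, probit training therefore needs about $\Delta^{-2}$ times as many examples in the worst case, again up to logarithms.

## 8 Discussion and Open Problems

We have determined the worst-case rate of regularized probit training under the margin condition (2) and shown that it is polynomially slower than that of ramp training. With enough label noise the same lower bound holds for every penalty that ignores the training labels. In particular, optimizing the PAC-Bayesian posterior, a direction proposed in [11], can tighten the bound but cannot improve this worst-case order.

We do not claim that ramp training is better on every problem. Condition (2) may fail, and the bound (4) has no dependence on $|\mathcal S|$. It would be useful to know the comparison on classes defined through the probit loss of a reference vector. Our results also concern the minimizers in (1), so they say nothing directly about early stopping.

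Theorems 2 and 3 apply at every level of test-time noise, whereas Theorem 4 applies only to the stochastic predictor used in training. For the deterministic probit predictor with label noise, we have a lower bound with exponent $1/4$ in $n$, but not its dependence on the other parameters.

Finally, Theorem 4 does not cover penalties or training perturbations that depend on the observed losses. Ramp loss has such a dependence through its loss-augmented maximum. We do not know whether scaling the probit noise on each example by its losses can recover the square root rate for general structured losses.

## References

[1] G. Appert and O. Catoni. New bounds for k-means and information k-means. arXiv:2101.05728, 2021.

[2] J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng. Regularization and optimal multiclass learning. In *COLT*, 2024.

[3] K. Bello, A. Ghoshal, and J. Honorio. Minimax bounds for structured prediction. arXiv:1906.00449, 2019.

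[4] K. Bello and J. Honorio. Learning latent variable structured prediction models with Gaussian perturbations. In *NeurIPS*, 2018.

[5] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS Lecture Notes Monograph Series, 2007.

[6] C. Cortes, V. Kuznetsov, M. Mohri, and S. Yang. Structured prediction theory based on factor graph complexity. In *NIPS*, 2016.

[7] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[8] C. B. Do, Q. Le, C. H. Teo, O. Chapelle, and A. Smola. Tighter bounds for structured estimation. In *NIPS*, 2008.

[9] J. Keshet, D. McAllester, and T. Hazan. PAC-Bayesian approach for minimization of phoneme error rate. In *ICASSP*, 2011.

[10] G. Lecué. Suboptimality of penalized empirical risk minimization in classification. In *COLT*, 2007.

[11] D. McAllester and J. Keshet. Generalization bounds and consistency for latent structural probit and ramp loss. In *NIPS*, 2011.

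[12] W. Mustafa, Y. Lei, A. Ledent, and M. Kloft. Fine-grained generalization analysis of structured output prediction. In *IJCAI*, 2021.

[13] D. A. Smith and J. Eisner. Minimum risk annealing for training log-linear models. In *COLING/ACL*, 2006.

[14] B. Taskar, C. Guestrin, and D. Koller. Max-margin Markov networks. In *NIPS*, 2003.

[15] X. Zhu, M. I. Ohannessian, and N. Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644, 2026.
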